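\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Share}{\mathsf{Share}}
\newcommand{\Recst}{\mathsf{Recst}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Adding Binary Shares:\\ A Logarithmic Limit for Nearly-Threshold Schemes of Constant Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
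Lin, Cheraghchi, Guruswami, Safavi-Naini and Wang showed that, with negligible errors, $N$ one-bit shares can carry a secret of $(\rho-\tau-o(1))N$ bits that is hidden from any $\tau N$ players and recovered by any $\rho N$. Their schemes are not linear, and they asked for linear ones for use in multiparty computation. We study how much of linearity can be kept. Call a scheme $m$-additive if the XOR of up to $m$ independently generated sharings reconstructs to the XOR of the secrets.

When the thresholds are close, namely $\tau<\rho<(1+\tau)/2$, we prove that constant rate is possible if and only if $m=O(\log N)$. The full rate $\rho-\tau$ is achievable whenever $m=o(\log N)$, and for $\log N\ll m\le N^{1/3}$ the best rate is $(\log N/m)^{1\pm o(1)}$. The impossibility holds for arbitrary sharing algorithms, non-adaptive adversaries and errors as large as $1/4$. It rests on a dimension-free entropy contraction inequality for random walks on $\FF_2^n$, which we derive from the polynomial Freiman--Ruzsa theorem. The construction is private against adaptive adversaries. It runs in polynomial time given one fixed public matrix, which we obtain by the probabilistic method.
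\end{abstract}

\section{Introduction}

A ramp secret sharing scheme encodes an $\ell$-bit secret as $N$ shares, so that any $t$ of them hide the secret and any $r$ of them determine it. The best known schemes are linear. Players holding shares of several secrets can then add them locally and obtain shares of the sum, a step on which much of secure computation relies.

If every share is one bit and no error is allowed, the two thresholds must be far apart. The bound of Kilian and Nisan, in the form given in \cite{CCX13}, says that for $t\ge1$,
\begin{equation}\label{eq:KN}
2r\ge N+t+1 .
\end{equation}
Lin, Cheraghchi, Guruswami, Safavi-Naini and Wang \cite{LCGSW} removed this obstacle by allowing negligible errors in privacy and reconstruction. For all constants $\tau<\rho$ they obtain $t=\tau N$, $r=\rho N$ and rate $\ell/N\to\rho-\tau$ against non-adaptive adversaries, and they show that this rate is optimal. They leave open the construction of linear schemes in their model.

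Linearity in the strict sense is too much to hope for. If the shares are a linear function of the secret and of uniformly random bits, the views of a set of players under two secrets are identical or disjoint. Small errors then force zero errors, and \eqref{eq:KN} applies again. To compute a sum, however, it is enough that a bounded number of sharings can be added, and this argument says nothing about that weaker property.

This leads to our question: \emph{how many independently generated sharings can be added, in a binary scheme of constant rate whose thresholds violate \eqref{eq:KN} by a linear margin?} We show that the answer is $\Theta(\log N)$.

\subsection{Related work}

Homomorphisms of secret sharing schemes go back to Benaloh \cite{Ben86}. The gap bounds of \cite{CCX13,BGK16} exclude error-free binary schemes with close thresholds. When the thresholds are far enough apart, random linear codes give linear binary schemes of constant rate \cite{CCGHV}, and these allow any number of additions. So an impossibility result needs some restriction on $(\tau,\rho)$. Linear binary schemes with close thresholds also exist when the relevant sets of players are random \cite{AK24}. Here, as in \cite{LCGSW}, the guarantees must hold for every set.

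Our construction starts from coset coding \cite{OW84} with a code that is list decodable from erasures \cite{Gur03}. Pruning such a list with an algebraic manipulation detection code \cite{CDFPW} is a known method \cite{CDDFS}, but we need a check that survives addition. We prescribe some codeword symbols, as in coding for defective memories \cite{KT74}, and use the fact that independent random sets intersect, as in Ambainis's private-coin protocol for equality \cite{Amb96}. Privacy comes from a standard small-bias distribution (cf.\ \cite{AGHP}).

The impossibility proof uses the polynomial Freiman--Ruzsa (PFR) theorem of Gowers, Green, Manners and Tao \cite{GGMT}, and the ``endgame'' step of their proof. We organize these around Ar{\i}kan's polarization operations \cite{Ari09}. PFR was connected to polarization earlier in \cite{ASSV}. It is also known to give structure in iterated sums: a set with doubling $K$ has a large subspace inside its $\log^{O(1)}(2+K)$-fold sumset \cite[Remark 2.4]{GGMT}. Here $\log K$ may be of order $N$, so this number of summands is polynomial in $N$. A theorem deducing mixing from spreadness by way of PFR appears in recent work on extractors \cite[Theorem 7.7]{LEE}; our proof does not use it. For rates tending to zero we use a theorem of Cohen and Zakharov \cite{CZ25}.

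\subsection{Our contributions}

Call a scheme \emph{$m$-additive} if any $r$ players can reconstruct the sum of up to $m$ secrets from the sums of their shares. Sums are bitwise XOR. All dealers run the same algorithm, with independent randomness.

\begin{theorem}[informal summary of Theorems~\ref{thm:upper} and~\ref{thm:construction}]
Fix $0\le\tau<\rho\le1$ and let $N$ be large.
\begin{enumerate}
\item For every $m\le N^{1/3}$ there is an $m$-additive binary scheme with relative thresholds $(\tau,\rho)$, negligible errors, privacy against adaptive adversaries, and
\[
\ell=\bigl(1-N^{-1/(6m)}\bigr)(\rho-\tau-o(1))N .
\]
It runs in polynomial time given a fixed public matrix.
\item If $\rho<(1+\tau)/2$, then for every $m$ and every fixed $\xi\in(0,1)$, each $m$-additive binary scheme with these thresholds and errors at most $1/4$ has
\[
\ell=O\bigl(N(\log N/m)^{1-\xi}+\log N\bigr).
\]
\end{enumerate}
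\end{theorem}

Thus the optimal rate of \cite{LCGSW} can be kept while allowing $o(\log N)$ additions, whereas $\omega(\log N)$ additions force rate zero when the thresholds are close. In between, the construction has positive rate for $m=c\log N$ and every constant $c$.

We prove two further facts. For $m\le\frac1{10}\log N$, the summed share vector in our scheme, seen on its own, reveals essentially nothing except the sum of the secrets. And when $0<\tau<\rho<(1+\tau)/2$, even a one-bit secret does not allow $N^{1+\xi}$ additions (Corollary~\ref{cor:onebit}).

\subsection{Our approach and techniques}

For the impossibility, regard a uniform secret together with its shares as one step of a random walk on $\FF_2^{\ell+N}$. We show that after $O(\log N)$ steps the walk is nearly invariant under a subspace $W$, and that a single step has little entropy modulo $W$. This subspace behaves like a linear scheme. A shortening and averaging argument, of the kind behind \eqref{eq:KN}, finds a vector in $W$ that changes the secret and leaves $r$ shares untouched.

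The difficulty is the number of steps. A direct use of PFR reduces the entropy deficiency of the walk by a constant factor each time the number of summands \emph{doubles}, which leads to polynomially many steps. We need a constant factor from \emph{each} summand. To get it, we expand both the deficiency and the entropy gained in one step as series along a sequence of polarization operations. PFR compares the terms of the two series, and the main error terms telescope.

For the construction, a random linear code almost works. Any $t$ players learn only a few parities of the message, and any $r$ players can confine the message to a small affine space. A small-bias pad makes the leaked parities useless. To remove the ambiguity, each dealer encodes its message as a polynomial vanishing on a private random set. The sum vanishes on the intersection of these sets, and the wrong candidates do not. Sets of density $p$ have a large intersection as long as $p^m\ge N^{-1/2}$, which is where $\log N$ enters.

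\subsection{Organization of the paper}

Section~\ref{sec:pre} states the results we quote. Section~\ref{sec:model} defines additive schemes and derives the rate upper bound from a mixing lemma, which is proved in Section~\ref{sec:mix}. Section~\ref{sec:construction} gives the construction, and Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries and definitions}\label{sec:pre}

Logarithms are to base $2$, and all random variables take finitely many values. We write $H$ for Shannon entropy and $I$ for mutual information. Two distributions are \emph{$\eps$-close} if their statistical distance is at most $\eps$. The \emph{Ruzsa distance} between random variables in $\FF_2^n$ is
\[
d[X;Y]=H(X'+Y')-\tfrac12H(X)-\tfrac12H(Y),
\]
where $X',Y'$ are independent copies of $X,Y$. It is unchanged by translating either variable.

\begin{lemma}[entropic PFR, {\cite[Theorem 1.8]{GGMT}}]\label{lem:pfr}
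For every random variable $Y$ in $\FF_2^n$ there is a subspace $V$ with $2d[Y;U_V]\le11d[Y;Y]$, where $U_V$ is uniform on $V$.
\end{lemma}

\begin{lemma}[entropic Balog--Szemer\'edi--Gowers, {\cite[Lemma A.2]{GGMT}}]\label{lem:bsg}
For jointly distributed $A,B$ in $\FF_2^n$,
\[
\EE_{z\sim A+B}\;d[(A\mid A+B=z);(B\mid A+B=z)]\le3I(A;B)+2H(A+B)-H(A)-H(B).
\]
\end{lemma}

The next result is needed only for the exponent $1-\xi$ in the rate bound and for Corollary~\ref{cor:onebit}. The bound $m=O(\log N)$ at constant rate does not depend on it.

\begin{lemma}[\cite{CZ25}, see Corollary 1.3 there]\label{lem:cz}
For every $\zeta>0$ there is $L\ge1$ with the following property. For all $n$ and all independent $X,Y$ in $\FF_2^n$, some subspace $V$ with $\dim V\le L(H(X)+H(Y))$ satisfies
\[
H(X+Y)\ge H(X\bmod V)+H(Y)-\zeta\,(H(X)+H(Y)).
\]
\end{lemma}

The construction uses BCH decoding and the Weil (Carlitz--Uchiyama) bound.

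\begin{lemma}[see \cite{MS77}]\label{lem:bch}
For $\kappa\in\FF_{2^w}$ let $B(\kappa)=(\kappa,\kappa^3,\dots,\kappa^{2k-1})$.
\begin{enumerate}
\item If $j\le m\le k$, then $B(\kappa_1)+\dots+B(\kappa_j)$ can be computed from its first $m$ entries in time polynomial in $k$ and $w$.
\item For uniform $\kappa$ and every nonzero $\FF_2$-linear functional $\lambda$, we have $|\EE(-1)^{\lambda(B(\kappa))}|\le2k\,2^{-w/2}$.
\end{enumerate}
\end{lemma}

\begin{definition}
A \emph{source} on $\FF_2^n$ is a jointly distributed pair $\bX=(X,M)$ with $X\in\FF_2^n$. We call $M$ its side information. Its \emph{entropy} is $h(\bX)=H(X\mid M)$, and its \emph{deficiency} is $D(\bX)=n-h(\bX)$. It is \emph{$\theta$-spread} if
\[
H(\pi X\mid M)\ge\theta\rank\pi\qquad\text{for every linear map $\pi$ on $\FF_2^n$.}
\]
The sum of two sources is obtained by sampling them independently, adding the values, and keeping both pieces of side information.
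\end{definition}

\section{Additive binary secret sharing schemes}\label{sec:model}

\begin{definition}\label{def:additive}
Let $0\le t<r\le N$. An \emph{$m$-additive $(\eps,\delta)$-scheme} with thresholds $(t,r)$ consists of a randomized map $\Share\colon\FF_2^\ell\to\FF_2^N$ and a deterministic map $\Recst$ with the following properties.
\begin{itemize}
\item Reconstruction of sums: for all $1\le j\le m$, all secrets $s_1,\dots,s_j$ and every $R\subseteq[N]$ of size $r$,
\[
\Pr\Bigl[\Recst\Bigl(R,\sum_{i=1}^j\Share(s_i)_R\Bigr)=\sum_{i=1}^js_i\Bigr]\ge1-\delta,
\]
where the calls to $\Share$ use independent randomness.
\item Privacy: for all secrets $s,s'$ and every $A\subseteq[N]$ of size at most $t$, the distributions $\Share(s)_A$ and $\Share(s')_A$ are $\eps$-close.
\end{itemize}
The scheme is \emph{adaptive} if the same bound holds for the view of an adversary who reads at most $t$ shares, choosing each after seeing the previous ones. Relative thresholds $(\tau,\rho)$ mean $t=\lfloor\tau N\rfloor$ and $r=\lceil\rho N\rceil$. The \emph{rate} is $\ell/N$.
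\end{definition}

For $m=1$ this is the model of \cite{LCGSW}, without the requirement of efficiency. Our upper bound applies to all thresholds that violate \eqref{eq:KN}.

\begin{theorem}\label{thm:upper}
For every $\xi\in(0,1)$ there is a constant $C$ such that every $m$-additive $(\frac14,\frac14)$-scheme with $2r\le N+t$ satisfies
\[
\ell\le CN\Bigl(\frac{\log N}{m}\Bigr)^{1-\xi}+C\log N .
\]
\end{theorem}

We deduce it from the following lemma, proved in Section~\ref{sec:mix}.

\begin{lemma}\label{lem:mix}
For every $\xi\in(0,1)$ there is a constant $C_0\ge1$ with the following property. Let $Z$ be a random variable in $\FF_2^n$ and let $0<\theta\le1$. Then there is a subspace $W$ such that
\begin{enumerate}
\item $H(Z\bmod W)\le\theta n$;
\item for $m\ge C_0\theta^{-1-\xi}\log(2n)$, the sum of $m$ independent copies of $Z$ is $\frac18$-close to a distribution invariant under translation by $W$.
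\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $S$ be a uniform secret, $X=\Share(S)$ and $Z=(S,X)$. Since $S$ is recovered from $r$ bits with probability at least $3/4$, we have $\ell\le r$, so $Z$ has $n\le2N$ coordinates. Put
\[
\theta=\bigl(C_0\log(4N)/m\bigr)^{1/(1+\xi)}.
\]
If $\theta>1$, the theorem follows from $\ell\le N$. Otherwise let $W$ be given by Lemma~\ref{lem:mix}.

Reconstruction implies that
\begin{equation}\label{eq:nozero}
\text{if $(c,y)\in W$ and $c\ne0$, then $y$ has fewer than $r$ zero coordinates.}
\end{equation}
Indeed, suppose $y_R=0$ with $|R|=r$. The set $E=\{(s,x):\Recst(R,x_R)=s\}$ is disjoint from $E+(c,y)$. It therefore has probability at most $1/2$ under a $W$-invariant distribution, and at most $5/8$ under the sum of $m$ copies of $Z$. Definition~\ref{def:additive} requires probability at least $3/4$.

Next fix a set $A$ of size $t$. By privacy, $(S,X_A)$ is $\frac14$-close to the product of its marginals. Coupling conditionally on $X_A$, we find a uniform $S'$, independent of $X_A$, with $\Pr[S'\ne S]\le\frac14$. By Fano's inequality,
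\begin{equation}\label{eq:fano}
H(S\mid X_A)\ge\ell-H(S'\mid S)\ge\tfrac34\ell-1 .
\end{equation}
Let $W_A=\{(c,y)\in W:y_A=0\}$, and let $k$ be the dimension of its projection onto the secret coordinates. Given $X_A$ and $Z\bmod W$, the vector $Z$ lies in a known coset of $W_A$. Hence
\begin{equation}\label{eq:k}
k\ge H(S\mid X_A,\,Z\bmod W)\ge H(S\mid X_A)-\theta n .
\end{equation}

Suppose $2^k\ge N+2$. For a uniform $(c,y)\in W_A$, the expected Hamming weight of $y$ is at most $(N-t)/2$. Conditioned on $c\ne0$, it is at most
\[
\frac{N-t}{2}\cdot\frac{2^k}{2^k-1}<\frac{N-t+1}{2}.
\]
Weights are integers, so some $(c,y)\in W$ with $c\ne0$ has $y$ of weight at most $(N-t)/2$. This $y$ has at least $(N+t)/2\ge r$ zeros, contradicting \eqref{eq:nozero}.

Thus $k<\log(N+2)$, and \eqref{eq:fano} and \eqref{eq:k} give $\frac34\ell\le2\theta N+1+\log(N+2)$. The theorem follows because $1/(1+\xi)\ge1-\xi$.
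\end{proof}

\begin{corollary}\label{cor:onebit}
Fix $\xi\in(0,1)$. If $N$ is large, $t\ge1$, $2r\le N+t-1$ and $m\ge N^{1+\xi}$, then there is no $m$-additive $(\frac14,\frac14)$-scheme with $\ell\ge1$.
\end{corollary}

\begin{proof}
Restricting the secrets to a line, we may assume $\ell=1$. Follow the preceding proof, applying Lemma~\ref{lem:mix} with $\xi/2$ and $\theta=1/(10n)$. Then \eqref{eq:nozero} holds. In \eqref{eq:fano}, $H(S'\mid S)$ is at most the binary entropy of $1/4$, which is below $0.82$. So \eqref{eq:k} gives $k\ge1$ for every set $A$ of size $t$.

Fix $A'$ of size $t-1$. For each $i\notin A'$, the affine space $\{y:(1,y)\in W,\ y_{A'}=0\}$ has an element with $y_i=0$, so at least half of its elements have $y_i=0$. Some element therefore has at least $(N+t-1)/2\ge r$ zeros, contradicting \eqref{eq:nozero}.
\end{proof}

\section{Entropy contraction by spread sources}\label{sec:mix}

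The main step towards Lemma~\ref{lem:mix} is the following inequality. Its constant does not depend on the dimension, and no assumption is made on $\bX$.

\begin{theorem}\label{thm:contract}
For every $\theta\in(0,1]$ there is $\eta(\theta)>0$ such that, for every $n$, every $\theta$-spread source $\bZ$ on $\FF_2^n$ and every source $\bX$ on $\FF_2^n$,
\[
D(\bX+\bZ)\le(1-\eta(\theta))\,D(\bX).
\]
\end{theorem}

We prepare the proof with one claim and three propositions. Fix $\theta$ and $\bZ=(Z,M_Z)$. For a source $\bX=(X,M)$ define
\begin{align*}
\cE(\bX)&=D(\bX)-D(\bX+\bZ)=I(Z;X+Z\mid M,M_Z),\\
\Lambda(\bX)&=\EE_{\mu\sim M}\;\max_\pi\,\bigl[\theta\rank\pi-H(\pi X\mid M=\mu)\bigr],
\end{align*}
where $\pi$ ranges over linear maps. Both quantities are nonnegative. The first is the gain we wish to bound from below. The second is large when $X$ is nearly determined on a large quotient, which may depend on the side information.

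From two independent copies $(X_1,M_1),(X_2,M_2)$ of $\bX$, form the polarized sources
\[
\bX^-=\bigl(X_1+X_2,\ (M_1,M_2)\bigr),\qquad
\bX^+=\bigl(X_1,\ (X_1+X_2,M_1,M_2)\bigr).
\]
The chain rule gives
\begin{equation}\label{eq:chain}
D(\bX^-)+D(\bX^+)=2D(\bX).
\end{equation}
Superscripts are applied from left to right, and $\bX^{[k]}$ denotes the result of $k$ operations $+$.

Write $(X,M)\preceq(X',M')$ if $(X,M)$ is distributed as $(X'+\phi(M',T),\psi(M',T))$ for some functions $\phi,\psi$ and some $T$ independent of $(X',M')$. This relation is transitive.

\begin{claim}\label{claim:order}
If $\bX\preceq\bY$, then $D(\bX)\le D(\bY)$, $\Lambda(\bX)\le\Lambda(\bY)$, $\bX^-\preceq\bY^-$ and $\bX^+\preceq\bY^+$. Moreover, every source satisfies $\bX^-\preceq\bX\preceq\bX^+$ and $\bX^{-+}\preceq\bX^{+-}$.
\end{claim}

\begin{proof}
Each of $D$ and $\Lambda$ is the average of a convex, translation-invariant function of the conditional law of the value. Adjoining $T$ to the side information and translating by $\phi$ leave such an average unchanged. Applying $\psi$ mixes the conditional laws, and so cannot increase it.

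The two operations preserve $\preceq$ because one can apply $\phi$ and $\psi$ to each copy separately. For $\bX^-\preceq\bX$, take $T=(X_2,M_2)$. For $\bX\preceq\bX^+$, discard all side information except $M_1$.

Finally take four independent copies of $\bX$, and put
\begin{equation}\label{eq:four}
\begin{gathered}
T_1=X_1+X_2,\qquad T_2=X_1+X_3,\qquad T_3=X_2+X_3,\\
\Sigma=(X_1+X_2+X_3+X_4,\ M_1,M_2,M_3,M_4).
\end{gathered}
\end{equation}
Up to relabelling of the side information, $\bX^{-+}=(T_1,\Sigma)$ and $\bX^{+-}=(T_1,(T_2,\Sigma))$. The last assertion follows.
\end{proof}

Define $J(\bX)=D(\bX^{+-})-D(\bX^{-+})\ge0$. Applying \eqref{eq:chain} to $\bX^-$ gives
\begin{equation}\label{eq:J}
J(\bX)=D(\bX^{+-})+D(\bX^{--})-2D(\bX^-).
\end{equation}

The first proposition is the only step that uses the spreadness of $\bZ$.

\begin{prop}\label{prop:gain}
For every source $\bX$, we have $2\cE(\bX)\ge\cE(\bX^+)+\Lambda(\bX^-)$.
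\end{prop}

\begin{proof}
Put $Y_i=X_i+Z$ for $i=1,2$, and $M^*=(M_1,M_2,M_Z)$. Given $M^*$, the sum $Y_1+Y_2=X_1+X_2$ is independent of $Z$, so $\cE(\bX^+)=I(Z;Y_1,Y_2\mid M^*)$. Given $Z$ and $M^*$, the variables $Y_1,Y_2$ are independent. Therefore
\[
2\cE(\bX)-\cE(\bX^+)=I(Y_1;Y_2\mid M^*).
\]
Now condition on any values of $M_1,M_2$, which does not affect $\bZ$. For every linear map $\pi$,
\begin{align*}
I(Y_1;Y_2\mid M_Z)&\ge H(\pi Y_1\mid M_Z)-H(\pi Y_1\mid\pi Y_2,M_Z)\\
&\ge H(\pi Z\mid M_Z)-H(\pi(X_1+X_2))\\
&\ge\theta\rank\pi-H(\pi(X_1+X_2)).
\end{align*}
Maximize over $\pi$ and average over $M_1,M_2$.
\end{proof}

The second proposition is the endgame of \cite{GGMT}, expressed for sources.

\begin{prop}\label{prop:endgame}
For every source $\bX$, we have $\theta D(\bX^{+-})\le\Lambda(\bX^{+-})+66J(\bX)$.
\end{prop}

\begin{proof}
In the notation \eqref{eq:four}, $J(\bX)=I(T_1;T_2\mid\Sigma)$. Permuting the first three copies shows that the three entropies $H(T_i\mid\Sigma)$ are equal, and that $I(T_1;T_3\mid\Sigma)=J(\bX)$.

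Let $Y$ have the law of $T_1$ conditioned on a value of $(T_2,\Sigma)$. Since $T_1+T_3=T_2$, the corresponding law of $T_3$ is a translate of that of $Y$. Apply Lemma~\ref{lem:bsg} to $(T_1,T_3)$ conditioned on each value of $\Sigma$, and average. The entropy terms cancel, leaving
\begin{equation}\label{eq:3J}
\EE\,d[Y;Y]\le3J(\bX).
\end{equation}

For each such $Y$, take $V$ from Lemma~\ref{lem:pfr} and let $\pi$ be the quotient map by $V$. Then
\[
2H(\pi Y)+\dim V-H(Y)=2d[Y;U_V]\le11d[Y;Y].
\]
Since $H(\pi Y)\ge0$ and $H(Y)\le H(\pi Y)+\dim V$, both $\dim V-H(Y)$ and $H(\pi Y)$ are at most $11d[Y;Y]$. Hence
\[
\theta\rank\pi-H(\pi Y)\ge\theta(n-H(Y))-22d[Y;Y].
\]
Averaging and using \eqref{eq:3J} completes the proof.
\end{proof}

The third proposition controls the term $D(\bX^{--})$ in \eqref{eq:J}.

\begin{prop}\label{prop:path}
For every source $\bY$ and integer $k\ge1$,
\[
\theta D(\bY^-)\le\Lambda(\bY^{[k]})+\frac{132}{k}D(\bY).
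\]
\end{prop}

\begin{proof}
Obtain $\bY_j$ from $\bY$ by applying $j$ operations chosen uniformly and independently from $\{+,-\}$. Put $a_j=\EE\,D(\bY_j^-)$, the expectation being over these choices. By Claim~\ref{claim:order} and \eqref{eq:chain},
\[
0\le a_j\le\EE\,D(\bY_j)=D(\bY).
\]
By \eqref{eq:J}, $a_{j+1}-a_j=\frac12\EE\,J(\bY_j)\ge0$. So some $j<k$ has $\EE\,J(\bY_j)\le2D(\bY)/k$.

For this $j$, Claim~\ref{claim:order} gives $\bY_j^-\preceq\bY_j^{+-}\preceq\bY_j^+\preceq\bY^{[k]}$. Proposition~\ref{prop:endgame} now yields
\[
\theta a_0\le\theta a_j\le\theta\,\EE\,D(\bY_j^{+-})\le\Lambda(\bY^{[k]})+\frac{132}{k}D(\bY).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contract}]
For $i\ge0$ put $\bX_i=\bX^{[i]}$, $g_i=D(\bX_i^-)$ and $\lambda_i=\Lambda(\bX_i^-)$. Both sequences are nondecreasing and lie in $[0,n]$. Iterating \eqref{eq:chain} and Proposition~\ref{prop:gain} gives
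\begin{equation}\label{eq:series}
D(\bX)=\sum_{i\ge0}2^{-i-1}g_i,\qquad\cE(\bX)\ge\sum_{i\ge0}2^{-i-1}\lambda_i .
\end{equation}
Proposition~\ref{prop:endgame} for $\bX_i$, together with \eqref{eq:J}, gives
\[
\theta g_i\le\theta g_{i+1}\le\lambda_{i+1}+66(g_{i+1}-2g_i)+66D(\bX_i^{--}).
\]
By Claim~\ref{claim:order}, moving the operation $-$ past $k$ operations $+$ shows that $(\bX_i^-)^{[k]}\preceq\bX_{i+k}^-$. So Proposition~\ref{prop:path} with $\bY=\bX_i^-$ gives
\[
\theta D(\bX_i^{--})\le\lambda_{i+k}+\frac{132}{k}g_i .
\]
Choose $k=\lceil2\cdot66\cdot132/\theta^2\rceil$. The last two inequalities combine to
\[
\frac\theta2\,g_i\le\frac{67}{\theta}\,\lambda_{i+k}+66(g_{i+1}-2g_i).
\]
Multiply by $2^{-i-1}$ and sum over $i$. The final term telescopes to $-66g_0\le0$. By \eqref{eq:series} we obtain
\[
\frac\theta2D(\bX)\le\frac{67}\theta\,2^k\,\cE(\bX),
\]
which proves the theorem with $\eta(\theta)=\theta^22^{-k}/134$.
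\end{proof}

This constant deteriorates quickly as $\theta\to0$. For small $\theta$ we first add copies of the source to make it more spread.

\begin{lemma}\label{lem:boost}
For every $\alpha\in(1,2)$ there is $\theta_0\in(0,\frac12]$ such that, if $\bZ$ is $\theta$-spread with $\theta\le\theta_0$, then $\bZ^-$ is $\alpha\theta$-spread.
\end{lemma}

\begin{proof}
The image of a $\theta$-spread source under a surjective linear map is $\theta$-spread. So it suffices to prove $h(\bZ^-)\ge\alpha\theta n$ in every dimension $n$. Put $\zeta=(2-\alpha)/4$ and $q=\lceil1/\zeta\rceil$, take $L$ from Lemma~\ref{lem:cz}, and let $\theta_0=\zeta/(2qL)$. Write $h=h(\bZ)\ge\theta n$.

Sample $q+1$ independent values of the side information of $\bZ$. Let $X,Y_0,\dots,Y_{q-1}$ be independent variables with the corresponding conditional laws. Entropies below are computed for fixed sampled values, and $\EE$ averages over those values.

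We build subspaces $0=V_0\subseteq\dots\subseteq V_q$, with quotient maps $\pi_i$. Given $V_i$, apply Lemma~\ref{lem:cz} to $\pi_iX$ and $\pi_iY_i$, and let $V_{i+1}$ be the preimage of the resulting subspace. The dimension grows by at most $L(H(X)+H(Y_i))$, and
\begin{align*}
H(X+Y_i)&\ge H(X\mid\pi_iX)+H(\pi_iX+\pi_iY_i)\\
&\ge H(X)+H(\pi_iY_i)-\bigl[H(\pi_iX)-H(\pi_{i+1}X)\bigr]-\zeta\,(H(X)+H(Y_i)).
\end{align*}
The first line holds because $H(X+Y_i\mid\pi_i(X+Y_i))\ge H(X\mid\pi_iX)$, as one sees by also conditioning on $Y_i$.

The subspace $V_i$ is independent of the side information defining $Y_i$. Spreadness therefore gives
\[
\EE\,H(\pi_iY_i)\ge\theta(n-\EE\dim V_i)\ge\theta n-2\theta qLh\ge\theta n-\zeta h .
\]
Take expectations in the bound on $H(X+Y_i)$ and average over $i<q$. The bracketed terms telescope and contribute at most $h/q\le\zeta h$. Hence $h(\bZ^-)\ge(1-4\zeta)h+\theta n\ge\alpha\theta n$.
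\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Choose $W$ to minimize $H(Z\bmod W)+\theta\dim W$. Comparison with the whole space proves the first assertion.

Fix a complement of $W$, and write $Z=Z'+M$ with $Z'\in W$ and $M$ in the complement. For every subspace $V\subseteq W$, minimality gives
\[
H(Z'\bmod V\mid M)=H(Z\bmod V)-H(Z\bmod W)\ge\theta(\dim W-\dim V).
\]
So $\bZ=(Z',M)$ is a $\theta$-spread source on $W$.

Take $\theta_0$ from Lemma~\ref{lem:boost} with $\alpha=2^{1/(1+\xi)}$, and let $a\ge0$ be the least integer with $\alpha^a\theta\ge\theta_0$. Then $\alpha^a\theta\le1$, so $2^a\le\theta^{-1-\xi}$. By Lemma~\ref{lem:boost}, the sum of $2^a$ copies of $\bZ$ is $\theta_0$-spread.

Divide the $m$ summands into blocks of $2^a$. By Theorem~\ref{thm:contract}, each block multiplies the deficiency by at most $1-\eta(\theta_0)$, and leftover summands do not increase it. The sum of $m$ copies of $\bZ$ thus has deficiency at most
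\[
n\,(1-\eta(\theta_0))^{\lfloor m/2^a\rfloor}\le\tfrac1{32},
\]
provided $C_0$ is large enough in terms of $\xi$. By Pinsker's inequality, the pair $(\sum_iZ_i',(M_i)_i)$ is $\frac18$-close to $(U_W,(M_i)_i)$, where $U_W$ is uniform on $W$ and independent of the $M_i$. So $\sum_iZ_i$ is $\frac18$-close to $U_W+\sum_iM_i$, which is $W$-invariant.
\end{proof}

For fixed $\theta$ one can apply Theorem~\ref{thm:contract} to $\bZ$ directly, and $O_\theta(\log n)$ summands suffice without Lemma~\ref{lem:boost}. This is the case needed for schemes of constant rate.

\section{Additive secret sharing against adaptive adversaries}\label{sec:construction}

\begin{theorem}\label{thm:construction}
Fix $0\le\tau<\rho\le1$. For all large $N$ and all $1\le m\le N^{1/3}$, there is an adaptive $m$-additive $(\eps,\delta)$-scheme with relative thresholds $(\tau,\rho)$, errors $\eps=\delta=2^{-\log^2N}$, and
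\[
\ell=\bigl(1-N^{-1/(6m)}\bigr)(\rho-\tau-o(1))N .
\]
Sharing and reconstruction take polynomial time given the matrix of Lemma~\ref{lem:matrix}.

If moreover $m\le\frac1{10}\log N$, then for any two tuples of $j\le m$ secrets with the same sum, the distributions of the summed share vectors are $\eps$-close.
\end{theorem}

Set
\[
b=\lceil\log^2N\rceil,\qquad e=\lceil3N/b\rceil,\qquad w=8b,\qquad K=\lfloor(r-t-2e)/w\rfloor .
\]
Let $\FF=\FF_{2^w}$. We identify polynomials over $\FF$ of degree less than $K$ with vectors in $\FF_2^{Kw}$. Note that $Kw=(\rho-\tau-o(1))N$.

\begin{lemma}\label{lem:matrix}
Choose a uniformly random binary matrix with $N$ columns, consisting of a block $G_1$ of $Kw$ rows and a block $G_2$ of $t+e$ rows. With probability at least $1-2^{-N}$, both of the following hold.
\begin{enumerate}
\item Every set of $a\le t$ columns of $G_2$ has rank at least $a-b$.
\item For every $R$ of size $r$, the map $(f,v)\mapsto(fG_1+vG_2)_R$ has a kernel of dimension at most $b$.
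\end{enumerate}
\end{lemma}

\begin{proof}
A random linear map $\FF_2^a\to\FF_2^{a'}$ with $a'\ge a+e$ annihilates some $b$ independent vectors with probability at most $2^{ab}2^{-a'b}\le2^{-3N}$. Apply this to every set of $t$ columns of $G_2$, and to every $R$, using $Kw+t+e\le r-e$. There are at most $2^{N+1}$ such events. Smaller sets of columns inherit the first property.
\end{proof}

Fix one such matrix. It is public, and all sets of players may depend on it. Put
\[
\beta=N^{-1/(6m)},\qquad u=\lceil\beta K\rceil,\qquad k=K-u,
\]
and fix $\Omega\subseteq\FF$ of size $\lceil K/\beta\rceil$. For large $N$ we have $\beta\ge N^{-1/6}$ and $1-\beta\ge N^{-1/3}$. In particular $m=o(k)$.

The secret is a vector $s\in\FF^{k-m}$. Its length $\ell=(k-m)w=(1-o(1))(1-\beta)Kw$ is as stated in the theorem.

\medskip\noindent\textbf{Sharing.}
\begin{enumerate}
\item Choose $\kappa\in\FF$ uniformly, and put $y=B(\kappa)+(0^m,s)\in\FF^k$.
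\item Form $P\subseteq\Omega$ by including each point independently with probability $\beta^3$. If $|P|\ge u$, reset $P$ to the empty set.
\item Choose $f$ uniformly among the polynomials of degree less than $K$ that vanish on $P$ and whose coefficients in degrees $u,\dots,K-1$ are $y$.
\item Choose $v\in\FF_2^{t+e}$ uniformly, and output $fG_1+vG_2$.
\end{enumerate}
Since $|P|<u$, interpolation with the $u$ free coefficients shows that Step 3 is possible. It also shows that, given $y$ and $P$, the value $f(\alpha)$ is uniform for each $\alpha\notin P$.

\medskip\noindent\textbf{Reconstruction from $x_R$.}
\begin{enumerate}
\item Compute the affine space $\mathcal L$ of all $f$ such that $(fG_1+vG_2)_R=x_R$ for some $v$.
\item Compute the set $Q$ of points of $\Omega$ at which some member of $\mathcal L$ vanishes.
\item Find the member of $\mathcal L$ that vanishes on all of $Q$, and read off its top $k$ coefficients. Fail if there is not exactly one such member.
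\item Use the first $m$ of these coefficients to compute the total pad by Lemma~\ref{lem:bch}. Subtract it and output the last $k-m$ entries.
\end{enumerate}
The first three steps are linear algebra over $\FF_2$, so $\mathcal L$ need not be enumerated.

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
\emph{Reconstruction.} Fix $R$ and $j\le m$ secrets. Let $f_i,P_i,y_i$ be the choices of the $i$th dealer, and put $f^*=\sum_if_i$ and $P^*=\bigcap_iP_i$. Then $f^*$ vanishes on $P^*$. Also $\mathcal L=f^*+\mathcal K$, where the space $\mathcal K$ depends only on $R$ and has at most $2^b$ elements. We bound three bad events.

The first is that some $P_i$ is reset. Its expected size before resetting is at most $\beta^2K+1$, while $u\ge\beta K$. By Hoeffding's inequality, this event has probability at most
\[
m\exp\bigl(-\Omega(\beta^3(1-\beta)^2K)\bigr)=\exp\bigl(-\Omega(N^{1/3}/b)\bigr).
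\]
Here we used $\beta^3(1-\beta)^2=\Omega(N^{-2/3})$, which follows by treating $\beta\le\frac12$ and $\beta>\frac12$ separately.

The second is that no reset occurs and some nonzero $g\in\mathcal K$ vanishes on $P^*$. Such a polynomial is nonzero on more than $|\Omega|-K\ge(1-\beta)K$ points of $\Omega$. Before resetting, each point lies in all the $P_i$ independently with probability $\beta^{3j}\ge N^{-1/2}$. This event therefore has probability at most
\[
2^b\exp\bigl(-N^{-1/2}(1-\beta)K\bigr)=\exp\bigl(-\Omega(N^{1/6}/b)\bigr).
\]

The third is that $Q\ne P^*$. We always have $P^*\subseteq Q$. Given the sets $P_i$, the value $f^*(\alpha)$ is uniform for each $\alpha\in\Omega\setminus P^*$. Such a point belongs to $Q$ only if $f^*(\alpha)=g(\alpha)$ for some $g\in\mathcal K$. So this event has probability at most $|\Omega|2^{b-w}$.

The three probabilities sum to less than $2^{-b}$. Outside these events, Step 3 finds $f^*$. Its top coefficients are $\sum_iB(\kappa_i)+(0^m,\sum_is_i)$, so Step 4 returns $\sum_is_i$.

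\medskip
\emph{Privacy.} We may assume the adversary is deterministic and never repeats a query. Suppose it asks for a share whose column in $G_2$ is independent of the columns read so far. Given $f$ and the previous answers, the new answer is a uniform bit. If instead the column is a sum of earlier columns, the answer is the sum of the corresponding earlier answers plus a known parity of $f$. By Lemma~\ref{lem:matrix}, this second case occurs at most $b$ times.

We can sample $f$ as $F_P(y)+f_0$. Here $F_P$ is a fixed linear map producing one solution in Step 3 of sharing, and $f_0$ is a uniform polynomial of degree less than $u$ vanishing on $P$. The pair $(P,f_0)$ is independent of $y$. So the adversary's view can be generated by a randomized procedure that does not know $s$ and makes at most $b$ adaptive parity queries to $y$.

Fix the coins of this procedure. It has at most $2^b$ outcomes, each corresponding to an affine subspace of values of $y$. Expand the indicator of such a subspace in characters. The absolute values of the coefficients sum to $1$, so by Lemma~\ref{lem:bch} its probability is within $2k\,2^{-w/2}$ of its probability for uniform $y$. This holds for every secret. The views under any two secrets are therefore within distance $2^b\cdot2k\,2^{-4b}\le2^{-b}$.

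\medskip
\emph{Distribution of the sum.} Suppose $m\le\frac1{10}\log N$, so that $\beta<1/3$. Each $P_1\cup P_i$ has expected size at most $\frac23\beta K+2$ before resetting. By Hoeffding's inequality, all these unions have size at most $u$, except with probability $\exp(-\Omega(N^{1/2}/b))\le\eps$. Condition on such sets $P_i$ and on all the $\kappa_i$. Their distribution does not depend on the secrets.

Let $\mathcal I(P)$ be the space of polynomials of degree less than $u$ vanishing on $P$. If $|P\cup P'|\le u$, counting dimensions gives $\mathcal I(P)+\mathcal I(P')=\mathcal I(P\cap P')$. By induction, $\sum_i\mathcal I(P_i)=\mathcal I(P^*)$.

The $f_i$ are independent and uniform on cosets of $\mathcal I(P_i)$. Hence $f^*$ is uniform among the polynomials of degree less than $K$ that vanish on $P^*$ and have top coefficients $\sum_iy_i$. This distribution depends on the secrets only through their sum. So does that of the summed share vector $f^*G_1+(\sum_iv_i)G_2$.
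\end{proof}

The factor $1-N^{-1/(6m)}$ tends to $1$ when $m=o(\log N)$, and is $\Theta(\log N/m)$ when $m\ge\log N$. Combining the theorem with Theorem~\ref{thm:upper}, and with the upper bound $\rho-\tau$ of \cite[Section 3]{LCGSW}, gives the following.

\begin{corollary}
Fix $0\le\tau<\rho<(1+\tau)/2$ and a function $m=m(N)$. Consider families of $m$-additive schemes with relative thresholds $(\tau,\rho)$ and negligible errors, either adaptive or non-adaptive.
\begin{enumerate}
\item If $m=o(\log N)$, the best asymptotic rate is $\rho-\tau$.
\item A family with rate bounded away from zero exists if and only if $m=O(\log N)$.
\item If $m/\log N\to\infty$ and $m\le N^{1/3}$, the best rate is $(\log N/m)^{1\pm o(1)}$.
\end{enumerate}
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

Binary schemes with close thresholds and constant rate can support a logarithmic number of additions, and no more. We did not determine the exact rate at $m=c\log N$. In particular, our upper bound does not show that this rate is below $\rho-\tau$ when $c$ is small. We also do not know whether the factor $(m/\log N)^{o(1)}$ between our two bounds can be removed.

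The matrix of Lemma~\ref{lem:matrix} is easy to sample, but we have no deterministic construction of it. Finally, we proved privacy separately for $t$ shares of an individual sharing and for the summed share vector. A protocol for secure aggregation would need privacy against an adversary who sees both, and we leave the best rate under that requirement open.

\end{document}
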